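\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{fullpage}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\CC{\mathbb C}
\def\TT{\mathbb T}
\def\KK{\mathbb K}
\def\cT{\mathcal T}
\def\cR{\mathcal R}
\def\cM{\mathcal M}
\def\dx{\,\mathrm{d}x}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\im}{Im}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\newtheorem*{TC}{Theorem C}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{example}[theorem]{Example}
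\numberwithin{equation}{section}

\begin{document}
\title{Observation of beams by finitely many partial snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of a periodic beam of length $2\pi$ must be seen, at finitely many instants, to recover its motion from displacements alone.
We assume that $\pi$ is not a rational linear combination of the time gaps.
If no three instants are in arithmetic progression, the threshold is a total length of $4\pi$.
Nonempty open sets of larger total length control the complete snapshots in $L^2$ and determine the motion, while closed sets of smaller total length leave infinitely many independent smooth solutions unseen.
Arithmetic progressions create exactly one further obstruction, which we compute; it can raise the threshold up to $6\pi$.
The cases of equality are left open.
\end{abstract}

\maketitle

\section{Introduction}

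Recovering a vibration from its positions at a few instants is a problem of small divisors.
It was studied by Szij\'art\'o and Heged\H us \cite{SH} for the Klein--Gordon equation, and by Vest \cite{Vest} for strings, beams and plates.
In these works the whole body is seen at each instant.
For the Schr\"odinger equation in $\RR^n$, Wang, Wang and Zhang \cite{WWZ} showed that two snapshots suffice even if a bounded set is hidden in each of them.

Our aim is to find how small the visible parts of a beam may be.

The starting point is the following result of Jaming and Komornik \cite[Theorem 4.2]{JK} on the equation $u_{tt}+u_{xxxx}=0$ on the circle $\TT=\RR/2\pi\ZZ$, whose solutions are
\begin{equation}\label{11}
u(t,x)=c_0^++c_0^-t+\sum_{k\ne0}\bigl(c_k^+e^{ik^2t}+c_k^-e^{-ik^2t}\bigr)e^{ikx}.
\end{equation}
We write $A\ll B$ if $A\le CB$ with a constant $C$ independent of the solution.

\begin{theorem}[Jaming--Komornik]\label{t11}
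If $t_1\ne t_2$ and $T\ge2\pi$, then
\begin{equation*}
|c_0^+|^2+|c_0^-|^2+\sum_{k\ne0}\sin^2\bigl(k^2(t_1-t_2)\bigr)\bigl(|c_k^+|^2+|c_k^-|^2\bigr)
\ll\sum_{j=1}^2\int_0^T|u(t_j,x)|^2\dx.
\end{equation*}
In particular, the two snapshots determine $u$ if $(t_1-t_2)/\pi$ is irrational.
\end{theorem}

In the version of \cite{JK} that we cite, this is stated for every $T>0$.
However, the relation (4.6) used there needs $T\ge2\pi$, and we will see that uniqueness fails whenever $T<2\pi$.
The results of \cite{JK} on moving points were extended to other dispersive equations in \cite{WW}, but we know of no earlier positive result on displacement snapshots of a beam on short intervals.

We show that short intervals can be used if there are enough of them.
Let $\cT$ be a finite set of at least two instants such that
\begin{equation}\label{H}
\pi\text{ is not a rational linear combination of the numbers }t-t',\quad t,t'\in\cT.\tag{H}
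\end{equation}
For two instants this is the irrationality condition of Theorem \ref{t11}.
It holds for almost all choices of the instants, and whenever they are algebraic numbers.
At the instant $t\in\cT$ we see $u(t,\cdot)$ on a set $\omega_t\subset\TT$, and we denote by $L$ the sum of the measures of these sets.

Suppose first that no three instants form an arithmetic progression.
If the sets are open and nonempty and $L>4\pi$, then we prove that
\begin{equation}\label{12}
\sum_{t\in\cT}\int_\TT|u(t,x)|^2\dx\ll\sum_{t\in\cT}\int_{\omega_t}|u(t,x)|^2\dx.
\end{equation}
Thus the partial snapshots are as good as the complete ones, whatever the shapes and positions of the sets.
If the sets are closed and $L<4\pi$, then there are nonzero smooth solutions for which the right-hand side of \eqref{12} vanishes.

Next we allow arithmetic progressions.
A solution that is odd in time about one of the instants may then show the same information twice.
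Theorem \ref{t41} says that this is the only new obstruction; under \eqref{H} it decides all configurations of intervals, apart from a case of equality.
For example, the snapshots on $(0,1)$ at the thirteen instants $1,2,\ldots,12,14$ determine the solution, but those at $1,2,\ldots,13$ do not.

Finally we show that even without \eqref{H}, measurable sets with $L<4\pi$ never give an estimate as in Theorem \ref{t11} with $(t_1-t_2)/\pi$ irrational.
We also carry the main theorem over to hinged beams, and to periodic rectangular plates seen on strips.

Ingham type theorems do not apply here, since every snapshot contains all integer frequencies.
Instead, we bound from below the supports of functions whose Fourier coefficients satisfy linear relations with quadratic phases (Theorem \ref{t31}).
We multiply the relations by a large box of monomials and count the zeros of a Wronskian type determinant.
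This device is adapted from the work of Osgood \cite{Osgood} and Steinmetz \cite{Steinmetz} on moving targets in Nevanlinna theory.
To pass from uniqueness to estimates we use limits of translates, following Beurling \cite{Beurling}.
The form of the answer, a condition on measures together with a topological restriction, is familiar from the universal sampling theorems of Olevskii and Ulanovskii \cite{OU} and of Matei and Meyer \cite{MM}.

Section \ref{s2} lists the classical facts that we need, and Section \ref{s3} contains the bound on supports.
The periodic beam is treated in Section \ref{s4}, and hinged beams and plates in Section \ref{s5}.
Section \ref{s6} collects some questions that we could not answer.

\section{A review of three classical theorems}\label{s2}

We denote by $\abs{\omega}$ the Lebesgue measure of $\omega\subset\TT$, so that $\abs{\TT}=2\pi$, and by $\#S$ the cardinality of a finite set.
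For a closed set $K\subset\TT$ we put $K^\delta:=K+[-\delta,\delta]$; these closed sets decrease to $K$ as $\delta\downarrow0$.
The Fourier coefficients of a scalar or vector valued function are
\begin{equation*}
\widehat f(n):=\frac1{2\pi}\int_0^{2\pi}f(x)e^{-inx}\dx.
\end{equation*}

\begin{TA}[Kronecker, Weyl \cite{Weyl}]
Let $\pi,\tau_1,\ldots,\tau_d$ be linearly independent over $\QQ$, and let $\tau=(\tau_1,\ldots,\tau_d)$.
Then each of the sequences $(2k\tau)_{k\ge1}$ and $(k^2\tau)_{k\ge1}$ is equidistributed, and hence dense, in $\RR^d/2\pi\ZZ^d$.
\end{TA}

\begin{TB}
Let $D$ be a nonzero entire function satisfying $\abs{D(z)}\le Ce^{a\abs{\im z}}$ with some $a\ge0$.
If $D$ vanishes to order at least $r$ at every integer, then $\pi r\le a$.
\end{TB}

Indeed, if $\pi r>a$, then the entire function $D(z)/\sin^r\pi z$ is bounded outside the discs of radius $1/4$ around the integers, and hence everywhere by the maximum principle.
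As it tends to zero along the imaginary axis, it vanishes identically.

\begin{TC}[Szeg\H o {\cite[Chapter 5]{GS}}]
Let $\omega\subset\TT$ be measurable and $0<\eta<1$.
Consider the form $\int_\omega\abs{p}^2\dx$ on the trigonometric polynomials of degree at most $N$, with the norm of $L^2(\TT)$.
The number of its eigenvalues that are $\ge\eta$ equals $(\abs{\omega}/\pi+o(1))N$ as $N\to\infty$.
\end{TC}

\section{Linear relations with quadratic phases}\label{s3}

In this section $G$ is a nonzero finitely generated subgroup of $\RR$ with $G\cap\pi\QQ=\set0$.
It is free, and any basis $\tau_1,\ldots,\tau_d$ of $G$ satisfies the hypothesis of Theorem A.

Let $\cR$ be the ring of finite formal sums $\sum_{t\in G}a_tX^t$ with complex coefficients, where $X^sX^t=X^{s+t}$.
It is a ring of Laurent polynomials in $d$ variables, and we denote its field of fractions by $\KK$.

By a \emph{chirp} we mean a sequence $\chi=(\chi_n)_{n\in\ZZ}$ of the form
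\begin{equation*}
\chi_n(t)=e^{in^2t}\alpha(t)^n\beta(t),\quad t\in G,
\end{equation*}
where $\alpha,\beta$ are homomorphisms of $G$ into the unit circle.
The chirps are thus parametrized by a compact torus.
Moreover,
\begin{equation}\label{31}
\chi_{n+k}(t)=\chi_n(t)\,e^{2iknt}e^{ik^2t}\alpha(t)^k,
\end{equation}
so that every translate $(\chi_{n+k})_{n\in\ZZ}$ of a chirp is a chirp.
The substitution $X^t\mapsto\chi_n(t)$ is a ring homomorphism $\cR\to\CC$.
Applying it to the entries of a matrix $A$ over $\cR$ we get complex matrices $\chi_n(A)$, bounded uniformly in $n$ and $\chi$.

Given such a matrix with $m$ columns, we study the functions $f\in L^2(\TT;\CC^m)$ satisfying
\begin{equation}\label{32}
\chi_n(A)\widehat f(n)=0\qtq{for all}n\in\ZZ.
\end{equation}
For an interval $J$ of $\TT$ let $W(J)$ be the smallest subspace of $\CC^m$ containing $f(x)$ for almost every $x\in J$.
We call $W:=W(\TT)$ the \emph{span} of $f$, and
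\begin{equation*}
\nu(x):=\min\set{\dim W(J)\ :\ J\text{ is an open interval containing }x}
\end{equation*}
its \emph{local dimension}.
The function $\nu$ is upper semicontinuous, hence measurable.

\begin{theorem}\label{t31}
Let $f$ satisfy \eqref{32} for some chirp, and let $\rho$ be the dimension of the vector space over $\KK$ generated by the vectors $Aw$, $w\in W$.
Then
\begin{equation*}
\int_\TT\nu(x)\dx\ge2\pi\rho.
\end{equation*}
\end{theorem}

We first count relations with constant coefficients.

\begin{lemma}\label{l32}
Let $f_1,\ldots,f_M\in L^2(0,2\pi)$ be linearly independent, and let $f_j$ vanish outside an interval $J_j\subset[0,2\pi]$.
Let $\chi$ be a chirp and $F\subset G$ a finite nonempty set.
Then the complex arrays $(b_{t,j})$ satisfying
\begin{equation}\label{33}
\sum_{t\in F}\sum_{j=1}^Mb_{t,j}\chi_n(t)\widehat{f_j}(n)=0\qtq{for all}n\in\ZZ
\end{equation}
form a space of dimension
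\begin{equation*}
r\le\frac{\#F}{2\pi}\sum_{j=1}^M\abs{J_j}.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1: a group of shifts.}
Let $\cM$ be the field of meromorphic functions on $\CC$, and let $R:=M\,\#F$.
We index the coordinates of $\cM^R$ by the pairs $(t,j)$.
Define $v\in\cM^R$ by $v_{t,j}:=g_j$, where
\begin{equation*}
g_j(z):=\frac1{2\pi}\int_{J_j}f_j(x)e^{-izx}\dx.
\end{equation*}
For $\gamma=(k,\ell)$ in the group $\Gamma:=\ZZ\times\Hom(G,\ZZ)$ we set
\begin{equation*}
\varepsilon_\gamma(t):=2kt+2\pi\ell(t),\qquad
\norm\gamma:=\max_{t\in F}\abs{\varepsilon_\gamma(t)},
\end{equation*}
and
\begin{equation*}
(T_\gamma y)_{t,j}(z):=e^{i\varepsilon_\gamma(t)z}e^{ik^2t}\alpha(t)^k\,y_{t,j}(z+k),\quad y\in\cM^R.
\end{equation*}
If $\gamma'=(k',\ell')$, then $e^{i\varepsilon_{\gamma'}(t)k}=e^{2ikk't}$, and therefore $T_\gamma T_{\gamma'}=T_{\gamma+\gamma'}$.
The maps $T_\gamma$ are additive, and $T_\gamma(\phi y)=\phi(\cdot+k)T_\gamma y$ for $\phi\in\cM$.
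By \eqref{31} we also have
\begin{equation}\label{34}
\chi_n(t)\,(T_\gamma v)_{t,j}(n)=\chi_{n+k}(t)\widehat{f_j}(n+k),\quad n\in\ZZ.
\end{equation}

\emph{Step 2: the vectors $T_\gamma v$, $\gamma\in\Gamma$, span $\cM^R$.}
Fix an irrational real number $z$.
It is enough to prove that the vectors $(T_\gamma v)(z)$ span $\CC^R$, for then some determinant formed from the $T_\gamma v$ is not identically zero.
Suppose that
\begin{equation*}
\sum_{t,j}a_{t,j}(T_\gamma v)_{t,j}(z)=0\qtq{for all}\gamma=(k,\ell).
\end{equation*}
Since $z$ is irrational, the characters $\ell\mapsto e^{2\pi i\ell(t)z}$ of $\Hom(G,\ZZ)$ are distinct for distinct $t\in F$, and hence linearly independent.
Varying $\ell$ with $k$ fixed we obtain
\begin{equation*}
\sum_ja_{t,j}g_j(z+k)=0\qtq{for all}t\in F\text{ and }k\in\ZZ.
\end{equation*}
These sums are the Fourier coefficients of $e^{-izx}\sum_ja_{t,j}f_j(x)$ on $(0,2\pi)$.
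The $f_j$ being independent, all $a_{t,j}$ vanish.

\emph{Step 3: small shifts suffice.}
Let $V_\delta$ be the span over $\cM$ of the vectors $T_\gamma v$ with $\norm\gamma<\delta$.
These subspaces decrease as $\delta\downarrow0$, so there is a $\delta_0>0$ such that they equal a fixed space $V$ for all $\delta\le2\delta_0$.
If $\norm\gamma<\delta_0$, then
\begin{equation*}
T_\gamma V=T_\gamma V_{\delta_0}\subset V_{2\delta_0}=V.
\end{equation*}
By Theorem A the homomorphism $\gamma\mapsto(\varepsilon_\gamma(\tau_1),\ldots,\varepsilon_\gamma(\tau_d))$ has a dense image in $\RR^d$.
Hence we may join $0$ to any $\gamma\in\Gamma$ by a finite chain in $\Gamma$ whose consecutive images are as close as we wish.
Since $\varepsilon_\gamma(t)$ is additive in $t$, this shows that every $\gamma$ is a finite sum of elements $\gamma'$ with $\norm{\gamma'}<\delta_0$.
As $v\in V$, it follows that $T_\gamma v\in V$ for all $\gamma\in\Gamma$.
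By Step 2 we conclude that $V_\delta=\cM^R$ for every $\delta>0$.

\emph{Step 4: counting zeros.}
Fix $\delta>0$, and choose $\gamma_1,\ldots,\gamma_R$ with $\norm{\gamma_p}<\delta$ such that the entire function
\begin{equation*}
D:=\det(T_{\gamma_1}v,\ldots,T_{\gamma_R}v)
\end{equation*}
is not identically zero.
Let $n\in\ZZ$.
If $b$ satisfies \eqref{33}, then by \eqref{34} the row vector $(b_{t,j}\chi_n(t))$ annihilates every column of this matrix at $z=n$.
The matrix thus has corank at least $r$ at $n$, so that $D$ vanishes there to order at least $r$.

Let $x_j$ be the midpoint of $J_j$, and multiply the row $(t,j)$ by $e^{izx_j}$.
The zeros of the determinant do not change, and the entries of this row become $O\bigl(e^{(\abs{J_j}/2+\delta)\abs{\im z}}\bigr)$.
Theorem B now gives
\begin{equation*}
\pi r\le\#F\sum_{j=1}^M\Bigl(\frac{\abs{J_j}}2+\delta\Bigr),
\end{equation*}
and we let $\delta\to0$.
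\end{proof}

\begin{proof}[Proof of Theorem \ref{t31}]
We may assume that $\rho\ge1$.
Divide $[0,2\pi)$ into $N$ intervals of equal length.
On each of these intervals $J$, expand $f$ in a basis of $W(J)$.
This gives a representation
\begin{equation*}
f=\sum_{j=1}^Mf_jw_j,
\end{equation*}
where the constant vectors $w_j$ generate $W$, each scalar function $f_j$ vanishes outside one interval $J_j$ of the partition, and
\begin{equation*}
\Lambda_N:=\sum_{j=1}^M\abs{J_j}=\sum_J\abs J\dim W(J).
\end{equation*}
The functions $f_j$ belonging to the same $J$ are independent by the minimality of $W(J)$.
Since the intervals are disjoint, all the $f_j$ are independent.

The matrix with columns $Aw_1,\ldots,Aw_M$ has rank $\rho$ over $\KK$.
Let $B$ consist of $\rho$ independent rows of it, and let $S\subset G$ be the finite set of exponents occurring in $B$.
For a positive integer $q$ consider the box
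\begin{equation*}
F_q:=\set{n_1\tau_1+\cdots+n_d\tau_d\ :\ n_1,\ldots,n_d\in\set{1,\ldots,q}}.
\end{equation*}
If $p\in\cR^\rho$ is a row vector with all exponents in $F_q$, then the $j$th entry of $pB$ has the form $\sum_{t\in F_q+S}b_{t,j}X^t$.
By \eqref{32} the matrix $\chi_n(B)$ annihilates the vector $(\widehat{f_j}(n))_j$, and hence so does $\chi_n(pB)=\chi_n(p)\chi_n(B)$.
In other words, $(b_{t,j})$ satisfies \eqref{33} with $F=F_q+S$.

The vectors $p$ form a complex vector space of dimension $\rho q^d$, and the map $p\mapsto pB$ is injective.
Lemma \ref{l32} therefore yields
\begin{equation*}
\rho q^d\le\frac{\#(F_q+S)}{2\pi}\Lambda_N.
\end{equation*}
Since $\#(F_q+S)=q^d+O(q^{d-1})$, letting $q\to\infty$ we get $\Lambda_N\ge2\pi\rho$.

Finally, $\Lambda_N=\int_\TT\dim W(J^N(x))\dx$, where $J^N(x)$ is the interval of the partition containing $x$.
The integrand is at most $m$, and for each $x$ it is at most $\nu(x)$ when $N$ is large.
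Hence $\limsup\Lambda_N\le\int_\TT\nu\dx$ by Fatou's lemma.
\end{proof}

The next result turns uniqueness into an estimate.

\begin{proposition}\label{p33}
Let $A$ be a matrix over $\cR$ with $m$ columns, let $K_1,\ldots,K_m\subset\TT$ be closed, and let $\delta>0$.
Assume that for every chirp, $f=0$ is the only solution of \eqref{32} whose components $f_j$ vanish outside $K_j^\delta$.
Then there is a constant $C$ such that
\begin{equation*}
\sum_{n\in\ZZ}|\widehat f(n)|^2\le C\sum_{n\in\ZZ}|\chi_n(A)\widehat f(n)|^2
\end{equation*}
for all chirps and all $f\in L^2(\TT;\CC^m)$ whose components $f_j$ vanish outside $K_j$.
\end{proposition}

\begin{proof}
Fix a nonconstant $\varphi\in C^\infty(\TT)$ supported in $[-\delta,\delta]$ with $\sum|\widehat\varphi(n)|^2=1$, and put $Q:=\sum n^2|\widehat\varphi(n)|^2$.
If the estimate fails, then for each $\varepsilon>0$ there are a chirp $\chi$ and an admissible $f$ with
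\begin{equation*}
\sum_n|\widehat f(n)|^2=1\qtq{and}\sum_n|\chi_n(A)\widehat f(n)|^2\le\varepsilon.
\end{equation*}
For $k\in\ZZ$ define $h^k$ by $\widehat{h^k}(n)=\widehat\varphi(n)\widehat f(n+k)$.
It is the convolution of $\varphi$ and $e^{-ikx}f$, so its $j$th component vanishes outside $K_j^\delta$.
Set
\begin{equation*}
a_k:=\sum_n|\widehat{h^k}(n)|^2,\qquad
b_k:=\frac1Q\sum_nn^2|\widehat{h^k}(n)|^2+\frac1\varepsilon\sum_n|\chi_{n+k}(A)\widehat{h^k}(n)|^2.
\end{equation*}
Then $\sum a_k=1$ and $\sum b_k\le2$, so that $a_k>0$ and $b_k\le2a_k$ for some $k$.
For this $k$ the function $h:=h^k/\sqrt{a_k}$ and the chirp $\chi'_n:=\chi_{n+k}$ satisfy
\begin{equation*}
\sum_n|\widehat h(n)|^2=1,\qquad
\sum_nn^2|\widehat h(n)|^2\le2Q,\qquad
\sum_n|\chi'_n(A)\widehat h(n)|^2\le2\varepsilon.
\end{equation*}
The embedding $H^1(\TT)\subset L^2(\TT)$ and the set of chirps are compact.
Along a sequence $\varepsilon\to0$ the functions $h$ therefore converge in $L^2$, and the chirps $\chi'$ converge pointwise.
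The limit is a nonzero solution of \eqref{32} whose components vanish outside the sets $K_j^\delta$, contrary to the assumption.
\end{proof}

\section{Beam equation}\label{s4}

We now study the system
\begin{equation}\label{41}
\begin{cases}
u_{tt}+u_{xxxx}=0&\text{in }\RR\times\TT,\\
u(0,\cdot)=u_0,\quad u_t(0,\cdot)=u_1&\text{in }\TT,
\end{cases}
\end{equation}
with $u_0\in L^2(\TT)$ and $u_1\in H^{-2}(\TT)$.
Its solutions are the series \eqref{11} with square summable coefficients.

Let $\cT\subset\RR$ have $m\ge2$ elements, and let a measurable set $\omega_t\subset\TT$ be given for each $t\in\cT$.
We put $\omega_t:=\varnothing$ for $t\notin\cT$, and we define
\begin{equation}\label{42}
L:=\sum_{t\in\cT}\abs{\omega_t},\qquad
L_c:=\sum_{s>0}\abs{\omega_{c-s}\cup\omega_{c+s}},\qquad
\sigma:=\min\Bigl\{\frac L2,\ \min_{c\in\cT}L_c\Bigr\}.
\end{equation}
Thus $L_c$ is the length that remains when the time axis is folded at $c$ and the instant $c$ is discarded.
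All these quantities pass to the limit along increasing or decreasing families of sets.

\begin{theorem}\label{t41}
Assume \eqref{H}, and consider the solutions of \eqref{41}.
\begin{enumerate}[\upshape (i)]
\item If the sets $\omega_t$, $t\in\cT$, are open and nonempty and $\sigma>2\pi$, then \eqref{12} holds.
Consequently,
\begin{equation}\label{43}
|c_0^+|^2+|c_0^-|^2+\sum_{k\ne0}\theta_k\bigl(|c_k^+|^2+|c_k^-|^2\bigr)\ll\sum_{t\in\cT}\int_{\omega_t}|u(t,x)|^2\dx
\end{equation}
with the positive weights $\theta_k:=\max_{t,t'\in\cT}\sin^2\bigl(k^2(t-t')\bigr)$.

\item If the sets $\omega_t$ are closed and $L-\sigma<2\pi$, then for any given functions $h_t\in L^2(\omega_t)$ there is a solution with $u(t,\cdot)=h_t$ on $\omega_t$ for all $t\in\cT$.

\item If the sets $\omega_t$ are closed and $\sigma<2\pi$, then the $C^\infty$ solutions with $u(t,\cdot)=0$ on $\omega_t$ for all $t\in\cT$ form an infinite-dimensional space.
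\end{enumerate}
\end{theorem}

\begin{remarks}\label{r42}
We keep the assumption \eqref{H}.
\begin{enumerate}[\upshape (i)]
\item If no three instants form an arithmetic progression, then $L_c=L-\abs{\omega_c}\ge L-2\pi$.
The conditions $\sigma>2\pi$ and $\sigma<2\pi$ then mean $L>4\pi$ and $L<4\pi$, respectively.
The condition of part (ii) means that $L<4\pi$ and no $\omega_t$ is the whole circle.

\item In general $L_c\ge(L-2\pi)/2$, so that $L>6\pi$ always implies $\sigma>2\pi$.
The number $6\pi$ cannot be lowered: for three equally spaced instants and a common interval of length $T<2\pi$ we have $L=3T$ and $\sigma=T$.

\item Let all the sets be the same interval of length $T$.
Then $\sigma=(m-1)T/2$ if $\cT$ is symmetric about one of its own points, and $\sigma=mT/2$ otherwise.
For $m=2$ we see that Theorem \ref{t11} does not extend to any $T<2\pi$.

\item The solutions $\sin\bigl(k^2(t-c)\bigr)e^{ikx}$ with $c\in\cT$ show that the weights $\theta_k$ are optimal up to a constant factor.
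By the Borel--Cantelli lemma, almost every choice of the instants satisfies $\theta_k\gg\abs k^{-2s}$ for each $s>1/(m-1)$.
In that case the left-hand side of \eqref{43} controls $\norm{u_0}_{H^{-s}}^2+\norm{u_1}_{H^{-s-2}}^2$.
\end{enumerate}
\end{remarks}

\begin{example}
Let all the sets be the same interval of length $1$.
For $\cT=\set{1,\ldots,13}$ we have $\sigma=6<2\pi$, and for $\cT=\set{1,\ldots,12,14}$ we have $\sigma=13/2>2\pi$.
This is the example of the introduction.
\end{example}

A translation in time multiplies each $c_k^\pm$, $k\ne0$, by a number of modulus one, and acts invertibly on $(c_0^+,c_0^-)$.
In the proofs we may therefore assume that $0\in\cT$.
By \eqref{H} the group $G$ generated by $\cT$ is then as in Section \ref{s3}.

We identify a vector $\lambda\in\CC^{\cT}$ with $\sum\lambda_tX^t\in\cR$, and we write $\lambda^*:=\sum\lambda_tX^{-t}$.
A subspace $E\subset\CC^\cT$ will be called \emph{symmetric} if
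\begin{equation*}
\lambda\mu^*=\mu\lambda^*\qtq{for all}\lambda,\mu\in E.
\end{equation*}
For $S\subset\cT$ we regard $\CC^S$ as the space of vectors supported in $S$, and we put $E_S:=E\cap\CC^S$.
We also write
\begin{equation*}
S(x):=\set{t\in\cT\ :\ x\in\omega_t},\qtq{so that}\int_\TT\#S(x)\dx=L.
\end{equation*}
The following lemma explains the definition of $\sigma$.

\begin{lemma}\label{l44}
Every symmetric subspace $E$ satisfies $\int_\TT\dim E_{S(x)}\dx\le L-\sigma$.
\end{lemma}

\begin{proof}
We may assume that $E\ne\set0$.
For a nonzero $\lambda\in E$ let $t_-(\lambda)$ and $t_+(\lambda)$ be the least and the greatest element of its support.
Comparing the greatest exponents in $\lambda\mu^*=\mu\lambda^*$ we find
\begin{equation*}
t_+(\lambda)-t_-(\mu)=t_+(\mu)-t_-(\lambda).
\end{equation*}
Hence the midpoint $c:=(t_-(\lambda)+t_+(\lambda))/2$ does not depend on $\lambda$.

Suppose that $E$ contains no monomial.
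Then $t_-(\lambda)<c<t_+(\lambda)$ for all nonzero $\lambda\in E$.
The restrictions to $S\cap(-\infty,c)$ and to $S\cap(c,\infty)$ are thus both injective on $E_S$, whence $\dim E_S\le\#S/2$.
The integral is then at most $L/2\le L-\sigma$.

Otherwise $c\in\cT$ and $X^c\in E$.
Taking $\mu=X^c$ we see that every $\lambda\in E$ satisfies $\lambda_{c-s}=\lambda_{c+s}$ for all $s>0$, where $\lambda_t:=0$ for $t\notin\cT$.
On $\CC^S$ this gives one independent condition for each $s>0$ such that $c-s\in S$ or $c+s\in S$.
Therefore
\begin{equation*}
\dim E_{S(x)}\le\#S(x)-\#\set{s>0\ :\ x\in\omega_{c-s}\cup\omega_{c+s}},
\end{equation*}
and the integral is at most $L-L_c\le L-\sigma$.
\end{proof}

For part (i) of the theorem we eliminate the coefficients $c_k^\pm$.
Note that $\sigma>2\pi$ implies $m\ge3$.
Let $A$ be the matrix over $\cR$ whose rows are the linear forms
\begin{equation}\label{44}
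y\mapsto\det\begin{pmatrix}
y_t&y_{t'}&y_{t''}\\
X^t&X^{t'}&X^{t''}\\
X^{-t}&X^{-t'}&X^{-t''}
\end{pmatrix},\qquad t<t'<t''\text{ in }\cT.
\end{equation}
Its kernel in $\KK^\cT$ is the plane $\Pi$ generated by the two independent vectors $e^\pm:=(X^{\pm t})_{t\in\cT}$.

\begin{lemma}\label{l45}
Under the assumptions of Theorem \ref{t41} (i) there is a constant $C$ such that
\begin{equation*}
\sum_{t\in\cT}\int_\TT\abs{f_t}^2\dx\le C\sum_{t\in\cT}\int_{\omega_t}\abs{f_t}^2\dx
\end{equation*}
for every chirp and every $f\in L^2(\TT;\CC^\cT)$ satisfying \eqref{32} with the matrix \eqref{44}.
\end{lemma}

\begin{proof}
We first show that $f=0$ if each $f_t$ vanishes on $\omega_t$.
Let $W$ be the span of $f$, and let $E\subset\CC^\cT$ be its annihilator for the bilinear pairing $\sum\lambda_ty_t$.
The space $\KK W\subset\KK^\cT$ generated by $W$ has dimension $\dim W$ over $\KK$, and it is defined by the same equations as $W$.
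Hence the number $\rho$ of Theorem \ref{t31} equals $\dim W-\kappa$, where $\kappa$ is the dimension over $\KK$ of
\begin{equation}\label{45}
\Pi\cap\KK W=\set{ae^++be^-\ :\ a,b\in\KK,\ a\lambda+b\lambda^*=0\text{ for all }\lambda\in E}.
\end{equation}
Since the sets $\omega_t$ are open, almost all values of $f$ near a point $x$ are annihilated by $E+\CC^{S(x)}$.
Consequently,
\begin{equation*}
\nu(x)\le m-\dim\bigl(E+\CC^{S(x)}\bigr)=\dim W-\#S(x)+\dim E_{S(x)},
\end{equation*}
and Theorem \ref{t31} gives
\begin{equation}\label{46}
\int_\TT\bigl(\#S(x)-\dim E_{S(x)}\bigr)\dx\le2\pi\kappa.
\end{equation}

If $\kappa=2$, then $E=\set0$ by \eqref{45}, and \eqref{46} gives $L\le4\pi$.
If $\kappa=1$, then by \eqref{45} the vectors $(\lambda,\lambda^*)$, $\lambda\in E$, lie on one line of $\KK^2$.
Thus $E$ is symmetric, and \eqref{46} together with Lemma \ref{l44} gives $\sigma\le2\pi$.
Both cases contradict $\sigma>2\pi$.
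Hence $\kappa=0$, and \eqref{46} shows that $\CC^{S(x)}\subset E$ for almost every $x$.
As each $\omega_t$ has positive measure, we get $E=\CC^\cT$, that is, $f=0$.

Now let $K_t:=\TT\setminus\omega_t$.
The open sets $\TT\setminus K_t^\delta$ increase to $\omega_t$ as $\delta\downarrow0$.
For a small $\delta$ they are nonempty and still satisfy $\sigma>2\pi$.
The uniqueness just proved, applied to these sets, is the hypothesis of Proposition \ref{p33}.
Given a solution $f$ of \eqref{32}, write $f=g+h$, where $g_t$ vanishes outside $K_t$ and $h_t$ outside $\omega_t$.
Then
\begin{equation*}
\sum_n|\widehat g(n)|^2\ll\sum_n|\chi_n(A)\widehat g(n)|^2=\sum_n|\chi_n(A)\widehat h(n)|^2\ll\sum_n|\widehat h(n)|^2
\end{equation*}
uniformly in the chirp, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t41}]
(i) Put $f_t:=u(t,\cdot)$ and $\chi_n(t):=e^{in^2t}$.
For $n\ne0$ the vector $\widehat f(n)$ is a linear combination of $(\chi_n(t))_t$ and $(\chi_n(-t))_t$, while $\chi_0(A)=0$.
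Thus \eqref{32} holds with the matrix \eqref{44}, and Lemma \ref{l45} gives \eqref{12}.
Applying Theorem \ref{t11} with $T=2\pi$ to each pair of instants we obtain \eqref{43}.
\medskip

(ii) This time let $A$ be the matrix with the two rows $e^+$ and $e^-$, so that $Aw=(w,w^*)$ for $w\in\CC^\cT$.
Suppose that a nonzero $f$ satisfies \eqref{32} for some chirp, and that each $f_t$ vanishes outside $\omega_t$.
Since the sets are closed, we have $\nu(x)\le\dim W_{S(x)}\le\#S(x)$.
Since $W\ne\set0$, the number $\rho$ equals $1$ or $2$.

If $\rho=2$, then Theorem \ref{t31} gives $L\ge4\pi$, whence $L-\sigma\ge L/2\ge2\pi$.
If $\rho=1$, then $W$ is symmetric, and Theorem \ref{t31} and Lemma \ref{l44} give $L-\sigma\ge2\pi$ again.
So there is no such $f$.

For a small $\delta$ the sets $\omega_t^\delta$ also satisfy $L-\sigma<2\pi$, and the same argument applies to them.
Proposition \ref{p33} therefore yields
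\begin{equation*}
\sum_{t\in\cT}\int_{\omega_t}\abs{f_t}^2\dx\ll
\sum_{n\in\ZZ}\Bigl|\sum_{t\in\cT}e^{-in^2t}\widehat{f_t}(n)\Bigr|^2+\sum_{n\in\ZZ}\Bigl|\sum_{t\in\cT}e^{in^2t}\widehat{f_t}(n)\Bigr|^2
\end{equation*}
for all $f_t\in L^2(\omega_t)$, extended by zero.
This says that the adjoint of the bounded operator
\begin{equation*}
\ell^2\times\ell^2\to\bigoplus_{t\in\cT}L^2(\omega_t),\qquad
(a,b)\mapsto\Bigl(\sum_{n\in\ZZ}\bigl(a_ne^{in^2t}+b_ne^{-in^2t}\bigr)e^{inx}\Big|_{\omega_t}\Bigr)_{t\in\cT}
\end{equation*}
is bounded from below.
Hence the operator is onto.
\medskip

(iii) It suffices to find an infinite-dimensional space of solutions vanishing on the sets, without asking for smoothness.
Indeed, we may apply this to the sets $\omega_t^\delta$ with a small $\delta$, and then convolve in $x$ with a smooth approximate identity supported in $[-\delta,\delta]$.
On any given finite-dimensional space of solutions this convolution is eventually injective.
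We distinguish two cases.

Assume first that $L_c\ge2\pi$ for all $c\in\cT$.
Then $L<4\pi$, so that one of the sets is not the whole circle.
Add to it a closed interval $J$ of positive length, disjoint from it and so short that $L$ remains below $4\pi$.
The new family satisfies $L-\sigma=L/2<2\pi$.
By (ii) we may prescribe the value zero on all the original sets and an arbitrary $L^2$ function on $J$.

Assume now that $L_c<2\pi$ for some $c\in\cT$.
Let $s$ run over the distinct nonzero values of $\abs{t-c}$, $t\in\cT$; they belong to $G$.
Put $K_s:=\omega_{c-s}\cup\omega_{c+s}$, and add to one of these sets a disjoint closed interval $J$ of positive length, keeping $\sum_s\abs{K_s}<2\pi$.
Choose $\delta>0$ with $\sum_s|K_s^\delta|<2\pi$.

Let $A$ be the single row $(X^s-X^{-s})_s$.
Its entries are linearly independent over $\CC$, so that $\rho=1$ for every nonzero solution $f$ of \eqref{32}.
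If each $f_s$ vanished outside $K_s^\delta$, we would have $\int_\TT\nu\dx\le\sum_s|K_s^\delta|<2\pi$, contradicting Theorem \ref{t31}.
Thus Proposition \ref{p33} applies, and we conclude as in (ii) that the operator
\begin{equation*}
\ell^2\to\bigoplus_sL^2(K_s),\qquad
a\mapsto\Bigl(\sum_{n\in\ZZ}a_n\sin(n^2s)e^{inx}\Big|_{K_s}\Bigr)_s
\end{equation*}
is onto.
Prescribe the value zero on each $\omega_{c-s}\cup\omega_{c+s}$ and an arbitrary $L^2$ function on $J$.
The solution
\begin{equation*}
u(t,x):=\sum_{n\in\ZZ}a_n\sin\bigl(n^2(t-c)\bigr)e^{inx}
\end{equation*}
satisfies $u(c,\cdot)=0$ and $u(c-s,\cdot)=-u(c+s,\cdot)$.
Hence $u(t,\cdot)$ vanishes on $\omega_t$ for every $t\in\cT$.
\end{proof}

Two further limitations hold.
Giving up \eqref{H} does not allow a total length below $4\pi$ in the weighted estimate, and openness cannot be dropped from Theorem \ref{t41} (i).
The first is proved by counting eigenvalues as in Landau \cite{Landau}.

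\begin{proposition}\label{p46}\mbox{}
\begin{enumerate}[\upshape (i)]
\item Let $\cT$ be any finite set, let the sets $\omega_t$ be measurable, and let $\tau/\pi$ be irrational.
If the solutions of \eqref{41} satisfy
\begin{equation*}
\sum_{k\ne0}\sin^2(k^2\tau)\bigl(|c_k^+|^2+|c_k^-|^2\bigr)\ll\sum_{t\in\cT}\int_{\omega_t}|u(t,x)|^2\dx,
\end{equation*}
then $L\ge4\pi$.

\item If $\cT$ satisfies \eqref{H} and $0<\varepsilon<1$, then there is a closed set $K$ with $\abs K\ge2\pi-\varepsilon$ such that \eqref{12} fails when $\omega_t=K$ for all $t\in\cT$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $0<\varepsilon<1$.
By Theorem A there is an $\eta>0$ such that the integers $k$ with $\sin^2(k^2\tau)\ge\eta$ have density greater than $1-\varepsilon$.
For large $N$, the solutions involving only such frequencies with $\abs k\le N$ form a space of dimension at least $4(1-\varepsilon)N$.
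On this space
\begin{equation*}
\sum_{t\in\cT}\int_\TT|u(t,x)|^2\dx\ll\sum_k\bigl(|c_k^+|^2+|c_k^-|^2\bigr)\ll\sum_{t\in\cT}\int_{\omega_t}|u(t,x)|^2\dx
\end{equation*}
with constants independent of $N$; in particular, the map $u\mapsto(u(t,\cdot))_{t\in\cT}$ is injective there.
By the minimax principle, the direct sum of the forms of Theorem C for the sets $\omega_t$ has at least $4(1-\varepsilon)N$ eigenvalues above a fixed positive number.
Hence $4(1-\varepsilon)\le L/\pi$, and we let $\varepsilon\to0$.
\medskip

(ii) We assume again that $0\in\cT$.
For $j\ge1$ choose a function $\varphi_j$ of norm one in $L^2(\TT)$, vanishing outside an open interval $I_j$ of length $2^{-j}\varepsilon$.
By Theorem A there is a sequence of positive integers $q$ along which $e^{iq^2t}\to1$ for all $t\in\cT$.
Hence, for a suitable $q_j$, the solution
\begin{equation*}
u_j(t,x):=\sum_{n\in\ZZ}\widehat{\varphi_j}(n)e^{i(q_j^2n^2t+q_jnx)}
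\end{equation*}
is within distance $1/j$ of $\varphi_j(q_jx)$ in $L^2(\TT)$ at each $t\in\cT$.
The set $K:=\set{x\ :\ q_jx\notin I_j\text{ for all }j}$ is closed, and $\abs K\ge2\pi-\varepsilon$.
For $t\in\cT$ the norm of $u_j(t,\cdot)$ equals one on $\TT$, and is at most $1/j$ on $K$.
\end{proof}

\section{Hinged beams and rectangular plates}\label{s5}

We first consider the beam equation on $(0,\pi)$ with $u=u_{xx}=0$ at both ends.
Its solutions are the restrictions of those solutions of \eqref{41} that are odd in $x$.
For subsets $\omega_t$ of $[0,\pi]$ we define $\sigma$ by \eqref{42}.

\begin{theorem}\label{t51}
Assume \eqref{H}, and consider the hinged beam on $(0,\pi)$.
\begin{enumerate}[\upshape (i)]
\item If the sets $\omega_t\subset(0,\pi)$, $t\in\cT$, are open and nonempty and $\sigma>\pi$, then \eqref{12} holds with $(0,\pi)$ in place of $\TT$.
\item If the sets $\omega_t\subset[0,\pi]$ are closed and $\sigma<\pi$, then some nonzero smooth solution satisfies $u(t,\cdot)=0$ on $\omega_t$ for all $t\in\cT$.
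\end{enumerate}
\end{theorem}

\begin{proof}
Replacing each $\omega_t$ by $\omega_t\cup(-\omega_t)\subset\TT$ doubles $\sigma$, so that (i) follows from Theorem \ref{t41} (i).

For (ii), apply Theorem \ref{t41} (iii) to small closed neighbourhoods of the sets $\omega_t\cup(-\omega_t)$.
The solutions independent of $x$ form a two-dimensional space, so we obtain a smooth solution $v$ vanishing on these neighbourhoods with $v_x\not\equiv0$.
If $v$ is even in $x$, we take $u:=v_x$.
Otherwise we take $u(t,x):=v(t,x)-v(t,-x)$.
\end{proof}

Next we consider the plate equation $u_{tt}+\Delta^2u=0$ in $\Omega=(0,2\pi)\times(0,b)$, where $b>0$ is arbitrary, with periodic boundary conditions and initial data in $L^2\times H^{-2}$.
At the instant $t$ we see the strip $\omega_t\times(0,b)$.

\begin{theorem}\label{t52}
Assume \eqref{H}, and consider the periodic plate in $\Omega$.
\begin{enumerate}[\upshape (i)]
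\item If the sets $\omega_t\subset\TT$, $t\in\cT$, are open and nonempty and $\sigma>2\pi$, then
\begin{equation*}
\sum_{t\in\cT}\norm{u(t,\cdot)}_{L^2(\Omega)}^2\ll\sum_{t\in\cT}\norm{u(t,\cdot)}_{L^2(\omega_t\times(0,b))}^2.
\end{equation*}
\item If the sets $\omega_t$ are closed and $\sigma<2\pi$, then the right-hand side vanishes for some nonzero smooth solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $u=\sum_{\ell\in\ZZ}u_\ell(t,x)e^{2\pi i\ell y/b}$ and $\mu_\ell:=(2\pi\ell/b)^2$.
Unless $n=\ell=0$, the $n$th Fourier coefficient of $u_\ell(t,\cdot)$ is a linear combination of $e^{\pm i(n^2+\mu_\ell)t}$.
As in the proof of Theorem \ref{t41} (i), the function $(u_\ell(t,\cdot))_{t\in\cT}$ thus satisfies \eqref{32} with the matrix \eqref{44} and the chirp $\chi_n(t)=e^{in^2t}e^{i\mu_\ell t}$.
The constant of Lemma \ref{l45} does not depend on the chirp, so we may sum the resulting estimates over $\ell$.

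(ii) The solutions given by Theorem \ref{t41} (iii) solve the plate equation when regarded as functions independent of $y$.
\end{proof}

\section{Open problems}\label{s6}

The following questions are not answered by our results.

\begin{enumerate}[\upshape (i)]
\item What happens for intervals when $\sigma=2\pi$?
For the related problem of sampling on simple quasicrystals, Kozma and Lev \cite{KL} found that the critical case depends on an arithmetic condition on the lengths.
\item What replaces $\sigma$ when \eqref{H} fails, but some time gap is an irrational multiple of $\pi$?
\item The constant in \eqref{12} comes from a compactness argument.
How does it grow as $\sigma\downarrow2\pi$, for instance for integer instants?
\item Is there an analogue of Theorem \ref{t52} for open sets that are not strips?
\item Does Theorem \ref{t51} have a counterpart for clamped beams, whose frequencies are only asymptotically given by a quadratic polynomial?
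\end{enumerate}

\end{document}
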